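\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{heuristic}{Greedy}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sub}{\subseteq}
\newcommand{\po}{p^{o(1)}}
\newcommand{\size}{\mathfrak{s}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\greedy}{\texttt{Greedy}}

\title{\bf Simultaneous Credible Regions from Marginal Posteriors in Well-Specified Regression with Independent Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finding a smallest set that covers a random set with probability $1-\alpha$ is NP-hard, and in general marginal probabilities do not determine the answer. We show that in a large class of Bayesian linear regressions they do. The $p$ covariates and their coefficients split into independent blocks of size $\po$, with arbitrary bounded distributions inside the blocks and centred covariates. The data follow the Bayesian model, the noise is Gaussian, and there are at most $k\po$ observations, where $k\geq p^\theta$ bounds the expected number of active blocks. For all known noise levels in a subpolynomial range, except a set of polynomially small measure, the posterior and the product of its block marginals then agree up to $p^{-c}$ on all product sets at once, with overwhelming probability. This follows from a uniform version of the decoupling principle of statistical physics, with relative errors. For blocks of size one, both sorting the inclusion probabilities and the greedy heuristic of Siems, Hellmuth and Liebscher, run on $p^5$ posterior samples, give smallest regions up to a change of $p^{-c}$ in the level. We also reduce the computation of the marginals to near-optimal prediction.
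\end{abstract}

\section{Introduction}

Deciding which locations or variables can safely be ignored is a basic task in statistics. In a Bayesian analysis the relevant ones form a random set $C\sub\{1,\dots,p\}$. Writing $\Pi$ for the posterior, \citet{shl} call $A$ a \emph{simultaneous $\alpha$ level credible region} if $\Pi(C\sub A)\geq1-\alpha$. They ask for a region of the smallest possible size,
\[
\size(\alpha):=\min\big\{\#A \;\big|\; \Pi(C\sub A)\geq 1-\alpha\big\}.
\]
They prove that the sample based version of this problem is NP-complete, and argue that marginal inclusion probabilities are no substitute because they ignore dependence. Yet they observe that a simple greedy heuristic is almost always exact in their changepoint example. In their discussion they propose the same regions for spike and slab regression \citep{mb}.

Regression looks much harder than the changepoint problem. If the number of observations is comparable to the number of active variables, the likelihood couples all coefficients, and the posterior can be asymptotically singular to the product of its marginals. Moreover, there are $2^p$ candidate regions, and the best one is chosen after seeing the data. It could therefore exploit any dependence in the posterior.

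We show that for random designs there is none to exploit. Suppose that covariates and coefficients split into small independent blocks $J$ and that the data follow the Bayesian model. Under the boundedness and growth conditions of Section~\ref{sec:main}, and for all but a small set of noise levels, we prove that with overwhelming probability
\begin{equation}\label{eq:intro}
\sup_{(R_J)}\Big|\,\Pi\big(\beta_J\in R_J\text{ for all }J\big)-\prod_J\Pi(\beta_J\in R_J)\Big|\leq p^{-c}.
\end{equation}
The supremum runs over all Borel sets. It covers simultaneous credible regions, simultaneous credible intervals and the posterior probabilities of single models. In addition, each block marginal is, up to a factor $1\pm p^{-c}$, the posterior of a simple Gaussian experiment on that block alone.

The latter statement is a strong form of the \emph{decoupling principle}, which \citet{gv} derived with the replica method. Its consequences for the mutual information and the mean squared error were proved by \citet{rp} and \citet{bkmmz} when all dimensions are proportional, and by \citet{rxz} and \citet{lbm} in certain sparse regimes. In the proportional regime, \citet{cflm} approximate the posterior marginals on average over the coordinates, and \citet{ss} obtain limits of finite-dimensional marginals. \citet{alm} use conjectured forms of the principle to study optimal multiple testing.

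Such results do not reach simultaneous statements. A credible region leaves out a total inclusion probability of order one, out of a total that grows polynomially. It is thus decided by a vanishing fraction of the active coordinates. We need relative errors, for all tuples of coordinates at once, and Theorem~\ref{thm:main} provides them. It needs no log-concavity, no identically distributed coefficients, no Gaussian design and no formula for the limiting mutual information.

The proof uses the cavity method \citep{mpv}, together with the fact that a cloud of nearly orthogonal vectors has nearly Gaussian projections \citep{df,rp}. In well-specified models, near orthogonality is usually proved in mean square after a small perturbation \citep{bm}, which is too weak for a union bound. Our main step is to obtain it with stretched exponential tails. For this we combine the pathwise relation between information and estimation error \citep{duncan,vw} with a comparison of estimators.

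The paper proceeds as follows. Section~\ref{sec:main} proves (\ref{eq:intro}). Section~\ref{sec:approaches} derives three ways of computing credible regions. Section~\ref{sec:detail} studies the Gaussian experiment and the size of the regions. Section~\ref{sec:selection} treats model selection, and Section~\ref{sec:discussion} discusses the limits of the results.

\section{The Posterior on Product Sets}\label{sec:main}

In this section we state the model and prove the main theorem. We observe an $n\times p$ matrix $X$ and
\[
y=S+\sigma\varepsilon,\qquad S:=k^{-1/2}X\beta,\qquad \varepsilon\sim\mathcal N(0,I_n),
\]
where $X,\beta,\varepsilon$ are independent and $\sigma$ is known. The set $\{1,\dots,p\}$ is partitioned into blocks $J$. Fix $\theta\in(0,1]$ and a sequence $D=D_p\geq\log^2p$ with $\log D=o(\log p)$. We assume the following throughout.
\begin{itemize}
\item[(A1)] The pieces $X_{iJ}$ of the rows of $X$ are independent and centred. Their covariance matrices $\Sigma_J$ do not depend on $i$.
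\item[(A2)] The vectors $\beta_J$ are independent with laws $P_J$, and $\sum_J\PP(\beta_J\neq0)\leq k$, where $p^\theta\leq k\leq p$.
\item[(A3)] The quantities $\#J$, $|X_{ij}|$, $|\beta_j|$, $n/k$, $\sigma$ and $1/\sigma$ are at most $D$.
\end{itemize}
All distributions may depend on $p$, and dense priors are included by taking $k=p$. The posterior $\Pi$ is the conditional law of $\beta$ given $(X,y)$. We write $\Sigma$ for the block diagonal matrix formed by the $\Sigma_J$, $|\cdot|$ for the Euclidean norm, and $\|b\|^2:=b^\top\Sigma b$.

Let $t:=\sigma^{-2}$ and $M(t):=\EE|S-\EE[S\mid X,y]|^2$. This function is nonincreasing. It may drop abruptly at a phase transition, and we exclude such points.

\begin{definition}
Let $\eta:=k^{-1/5}$ and $0<a\leq1/10$. The noise level $\sigma$ is \emph{$a$-regular} if
\[
M(t-\eta)-M(t+\eta)\leq k^{1-a}.
\]
\end{definition}

All statements are for large $p$. In the proofs, $\po$ stands for a fixed power of $D$. The constant $c>0$ depends only on $\theta$ and $a$, and may decrease from one occurrence to the next. We write $x\approx x'$ if $|x-x'|\leq p^{-c}$. A number is \emph{negligible} if it is at most $\exp(-p^c)$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. We may intersect $\exp(\po)$ such events. By Markov's inequality, a nonnegative variable with negligible mean is negligible w.o.p.

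\begin{lemma}\label{lem:regular}
The noise levels in $[1/D,D]$ that are not $\frac1{10}$-regular have Lebesgue measure at most $k^{-1/11}$, both on the scale of $\sigma$ and on that of $t$.
\end{lemma}

\begin{proof}
The integral of $M(t-\eta)-M(t+\eta)$ over $[D^{-2},D^2]$ is at most $2\eta\EE|S|^2\leq \eta k\po$. Markov's inequality gives the bound $k^{-1/10}\po$ on the scale of $t$. Passing to $\sigma$ costs a factor of at most $D^3$.
\end{proof}

From now on $\sigma$ is $a$-regular for a fixed $a$, unless stated otherwise.

\begin{definition}
Let $\hat\beta$ be the posterior mean, and let
\[
u:=\frac{t}{\sqrt k}\big(y-k^{-1/2}X\hat\beta\big),\qquad q:=\EE|u|^2,\qquad h:=X^\top u+q\Sigma\hat\beta .
\]
The \emph{local posterior} of block $J$ is the probability measure
\[
Q_J(db)\propto\exp\big(h_J\cdot b-\tfrac q2\|b\|^2\big)\,P_J(db).
\]
\end{definition}

The vector $u$ is the posterior mean of $\sqrt{t/k}\,\varepsilon$. Hence, with $d:=tn/k\leq\po$,
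\begin{equation}\label{eq:q}
q=d-t^2M(t)/k.
\end{equation}
The measure $Q_J$ is the posterior in the \emph{Gaussian experiment}
\begin{equation}\label{eq:seq}
\zeta\mid\beta\sim\mathcal N(q\Sigma\beta,\,q\Sigma),
\end{equation}
evaluated at $\zeta=h$.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and let $\sigma$ be $a$-regular. With probability at least $1-\exp(-p^c)$ the following statements hold.
\begin{itemize}
\item[(a)] For every union $U$ of at most $D$ blocks, the posterior law of $\beta_U$ has a density with respect to $\bigotimes_{J\sub U}Q_J$ that lies in $[1-p^{-c},1+p^{-c}]$ everywhere.
\item[(b)] For all choices of Borel sets $R_J\sub\RR^J$,
\[
\Pi\big(\beta_J\in R_J\text{ for all }J\big)\approx\prod_JQ_J(R_J)\approx\prod_J\Pi(\beta_J\in R_J).
\]
\end{itemize}
\end{theorem}

The proof takes up the rest of this section. Fix a union $U$ of at most $D$ blocks, possibly empty. For $b\in[-2D,2D]^U$, let $\PP_b$ be the law of $(X,\beta_{U^c},y)$ when $\beta_U$ is held at $b$. With
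\[
r:=\frac t{\sqrt k}\big(y-k^{-1/2}X_{U^c}\beta_{U^c}\big),\qquad w:=X_Ub,
\]
we have
\begin{equation}\label{eq:lr}
\frac{d\PP_b}{d\PP_0}=\exp\Big(w\cdot r-\frac{t|w|^2}{2k}\Big).
\end{equation}
The second moment of this ratio under $\PP_0$ is $\EE\exp(t|w|^2/k)\leq\exp(\po)$, and the same holds for its inverse under $\PP_b$. By the Cauchy--Schwarz inequality, an event with negligible probability under one $\PP_b$ has negligible probability under all of them, and thus under their mixture $\PP$. We call this \emph{transfer}.

Until the end of Lemma~\ref{lem:cavity} we work under $\PP_0$. This is again a model satisfying (A1)--(A3), with $\beta_U=0$ and $r=\sqrt{t/k}\,\varepsilon$. The symbols $M$ and $q$ keep their meaning from the original model.

\subsection{The accumulated prediction error}

We couple all noise levels. Let $Y_s:=sS+B_s$, where $B$ is an independent Brownian motion in $\RR^n$, and take $y=Y_t/t$. Let $\mathcal F_s$ be generated by $X$ and $(Y_v)_{v\leq s}$, and put $\hat S_s:=\EE_0[S\mid\mathcal F_s]$. The conditional law of $S$ given $\mathcal F_s$ depends only on $(X,Y_s)$.

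Let $\mathcal K$ be the set of vectors in $[-D,D]^p$ with at most $2k$ nonzero blocks. By Chernoff's bound, $\PP_0(\beta\notin\mathcal K)\leq e^{-k/3}$. Given $\beta\in\mathcal K$, the coordinates of $S$ are independent and, by Hoeffding's lemma, sub-Gaussian with parameter $\po$. Thus $|S|\leq R$ w.o.p.\ for some $R=k^{1/2}\po$. Also $|S|\leq p^2$ always. Doob's inequality, applied to $\EE_0[|S|1\{|S|>R\}\mid\mathcal F_s]$, shows that $\sup_s|\hat S_s|\leq R+1$ w.o.p.

All stochastic integrals against $B$ below have integrands that are w.o.p.\ bounded by $k^{1/2}\po$, on intervals of length at most $2D^2$. By the exponential martingale inequality, each of them is at most $k^{0.6}$ in absolute value w.o.p.

\begin{lemma}\label{lem:error}
For each $s\in(0,2D^2]$, w.o.p.\ under $\PP_0$,
\[
\int_0^s|S-\hat S_v|^2\,dv=\int_0^sM(v)\,dv+O(k^{0.6}).
\]
\end{lemma}

\begin{proof}
For $x\in\RR^p$ let $e(x):=B_s/\sqrt s+\sqrt{s/k}\,X(\beta-x)$. Let $Z$ be the integral of $\exp(-|e(x)|^2/2)$ over the prior. It\^o's formula for the logarithm of the marginal likelihood gives the identity of \citet{duncan} in its pathwise form \citep{vw},
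\begin{equation}\label{eq:duncan}
-\frac{|B_s|^2}{2s}-\log Z=\int_0^s(S-\hat S_v)\cdot dB_v+\frac12\int_0^s|S-\hat S_v|^2\,dv .
\end{equation}
Here $|B_s|^2/s=n+O(k^{0.6})$ w.o.p. We show that $\log Z$ is also within $O(k^{0.6})$ of a constant. The posterior probability of $\mathcal K^c$ has negligible mean. Conditioning the prior in $Z$ on $\mathcal K$ therefore changes $\log Z$ by at most one w.o.p., and we make this change.

\emph{Dependence on the rows.} Fix $\beta\in[-D,D]^p$ with at most $4k$ nonzero blocks. Let $\langle\cdot\rangle$ denote the average over $x$ with weights proportional to the integrand of $Z$. Define $Z_{-i}$ and $\langle\cdot\rangle_{-i}$ by omitting row $i$. Then
\begin{equation}\label{eq:row}
-\tfrac12\langle e_i^2\rangle_{-i}\leq\log Z-\log Z_{-i}\leq0,\qquad \langle e_i^2\rangle\leq\langle e_i^2\rangle_{-i}.
\end{equation}
The first bound is Jensen's inequality. The last holds because row $i$ reweights by a decreasing function of $e_i^2$.

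For $x\in\mathcal K$, the variable $e_i(x)$ is sub-Gaussian with parameter $\po$ and independent of the other rows. So the $L^\kappa$ norm of $\langle e_i^2\rangle_{-i}$ is at most $\kappa\po$ for all $\kappa\geq2$. By (\ref{eq:row}), the same bound holds for the martingale differences of $\log Z$ obtained by revealing the rows in turn. With $g(\beta):=\EE_0[\log Z\mid\beta]$, Burkholder's inequality bounds the $L^\kappa$ norm of $\log Z-g(\beta)$ by $\kappa^2k^{1/2}\po$. Taking $\kappa=k^{0.01}$ gives $|\log Z-g(\beta)|\leq k^{0.6}$ w.o.p.

\emph{Dependence on $\beta$.} For the same $\beta$ and $j\in J$,
\[
\partial_jg(\beta)=-\sqrt{s/k}\,\sum_{i=1}^n\EE_0\big[X_{ij}\langle e_i\rangle\mid\beta\big].
\]
Since $X_{ij}$ is centred, we may subtract from $\langle e_i\rangle$ its value at $X_{iJ}=0$. The gradient of $\langle e_i\rangle$ with respect to $X_{iJ}$ has length at most $k^{-1/2}\po(1+2\langle e_i^2\rangle)$. Applying (\ref{eq:row}) along the segment from $0$ to $X_{iJ}$, we find that each summand is at most $k^{-1/2}\po$ in absolute value. Hence $|\partial_jg|\leq\po$.

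This bound holds on every segment between two points of $\mathcal K$. So $g$ is $\po$-Lipschitz on $\mathcal K$ for the $\ell_1$ distance, and we extend it from $\mathcal K$ to $\RR^p$ with the same constant. Now reveal the blocks of $\beta$ in turn. The martingale differences of the extension are bounded by $\po$, and have conditional variances at most $\po\PP_0(\beta_J\neq0)$. These variances sum to at most $k\po$. By Bernstein's inequality for martingales, $g(\beta)$ is within $k^{0.6}$ of a constant w.o.p.

\emph{The constant.} We have shown that $\int_0^s|S-\hat S_v|^2dv$ is w.o.p.\ within $O(k^{0.6})$ of a constant. It is always at most $p^5$, so the constant can be taken to be its mean. By (\ref{eq:duncan}), this mean is twice the mutual information $I(\beta;Y_s\mid X,\beta_U)$ of the original model. The case $U=\emptyset$ gives $\int_0^sM=2I(\beta;Y_s\mid X)$. The two informations differ by
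\[
I(\beta_U;Y_s\mid X)\leq I(\beta_U;Y_s\mid X,\beta_{U^c})\leq\frac s{2k}\EE|X_U\beta_U|^2\leq\po.\qedhere
\]
\end{proof}

\subsection{The geometry of posterior residuals}

The next lemma is the only place in the proof where regularity is used. It says that two posterior draws are almost always at the same distance from each other. The reason is that a draw whose error is correlated with that of a good estimator could be used to improve the estimator, and Lemma~\ref{lem:error} leaves no room for an improvement.

\begin{lemma}\label{lem:overlap}
Under $\PP_0$, let $r'$ be a conditionally independent copy of $r$ given $(X,y)$. Then w.o.p.
\[
|r|^2\approx d,\qquad |r|_\infty\leq k^{-0.4},\qquad r\cdot r'\approx q .
\]
\end{lemma}

\begin{proof}
The first two claims follow from $r=\sqrt{t/k}\,\varepsilon$. For the third, draw $S'$ from the conditional law of $S$ given $\mathcal F_t$ by means of an independent auxiliary variable, and take $r'=t(y-S')/\sqrt k$. Let
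\[
\bar S:=\frac1\eta\int_{t-\eta}^t\hat S_s\,ds,\qquad \Delta:=2k^{1-a}.
\]
Convexity, Lemma~\ref{lem:error} and regularity give, w.o.p.,
\begin{equation}\label{eq:upper}
|S-\bar S|^2\leq M(t-\eta)+O(k^{0.8})\leq M(t)+\Delta.
\end{equation}
As $\bar S$ is $\mathcal F_t$-measurable, the same bound holds for $|S'-\bar S|^2$.

Let $V:=\bar S+\gamma(S'-\bar S)$ for a fixed $\gamma\in[-1,1]$. The innovation $\tilde B_s:=Y_s-\int_0^s\hat S_v\,dv$ is a Brownian motion for $(\mathcal F_s)$, also after adjoining the auxiliary variable. Thus $\EE_0e^T\leq1$, where
\begin{align*}
T&:=\int_t^{t+\eta}(V-\hat S_s)\cdot d\tilde B_s-\frac12\int_t^{t+\eta}|V-\hat S_s|^2ds\\
&\phantom{:}=\int_t^{t+\eta}(V-\hat S_s)\cdot dB_s+\frac12\int_t^{t+\eta}|S-\hat S_s|^2ds-\frac\eta2|S-V|^2 .
\end{align*}
Hence $T\leq k^{0.6}$ w.o.p., and Lemma~\ref{lem:error} yields
\begin{equation}\label{eq:lower}
|S-V|^2\geq M(t+\eta)-O(k^{0.8})\geq M(t)-\Delta .
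\end{equation}

The choice $\gamma=0$ shows that $|S-\bar S|^2$, and so also $|S'-\bar S|^2$, is within $\Delta$ of $M(t)$. Now take $\gamma=\pm k^{-a/2}$, expand the square in (\ref{eq:lower}) and use (\ref{eq:upper}). This gives
\[
\big|(S-\bar S)\cdot(S'-\bar S)\big|\leq\frac{2\Delta+\gamma^2(M(t)+\Delta)}{2|\gamma|}\leq k^{1-a/2}\po .
\]
Therefore $|r-r'|^2=t^2|S-S'|^2/k\approx2t^2M(t)/k$. The claim follows from $|r|^2\approx|r'|^2\approx d$ and (\ref{eq:q}).
\end{proof}

\subsection{The marginal likelihood of a few blocks}

Let $\mathcal G$ be generated by $y$ and $X_{U^c}$. Under $\PP_0$, the matrix $X_U$ is independent of $\mathcal G$, and the conditional law $\mu$ of $r$ given $(X,y)$ is $\mathcal G$-measurable. Put
\[
u_0:=\int r\,\mu(dr),\qquad h^U:=X_U^\top u_0 .
\]
By (\ref{eq:lr}), the likelihood ratio of the data $(X,y)$ between $\PP_b$ and $\PP_0$ is
\begin{equation}\label{eq:L}
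L(b)=\exp\Big(-\frac{t|w|^2}{2k}\Big)\int e^{w\cdot r}\mu(dr).
\end{equation}

\begin{lemma}\label{lem:cavity}
W.o.p., for all $b\in[-2D,2D]^U$,
\[
\log L(b)\approx h^U\cdot b-\tfrac q2\|b\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Centring.} By Lemma~\ref{lem:overlap} there are $\delta=p^{-c}$ and a negligible $\omega$ such that the following $\mathcal G$-measurable event $\Omega$ holds w.o.p. First, $|y|\leq p^2$, so that $|r|\leq p^3$ on the support of $\mu$. Second, all pairs $(r,r')$ outside a set of $\mu\otimes\mu$-measure $\omega$ satisfy
\[
\big||r|^2-d\big|\leq\delta,\qquad |r|_\infty\leq k^{-0.4},\qquad|r\cdot r'-q|\leq\delta.
\]
Call the remaining pairs bad. On $\Omega$ we have $||u_0|^2-q|\leq2\delta$ and $|u_0|_\infty\leq2k^{-0.4}$.

Let $H$ be the set of those $r$ whose bad partners $r'$ have measure at most $\sqrt\omega$. Then $\mu(H^c)\leq\sqrt\omega$, and $|r\cdot u_0-q|\leq2\delta$ for $r\in H$. Let $\nu$ be the law of $\xi:=r-u_0$ under $\mu(\cdot\mid H)$. Under $\nu$,
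\[
\big||\xi|^2-(d-q)\big|\leq7\delta,\qquad|\xi|_\infty\leq3k^{-0.4},
\]
and $|\xi\cdot\xi'|\leq7\delta$ except for bad pairs, which have $\nu\otimes\nu$-measure at most $2\omega$.

\emph{Concentration.} Fix $b$, and condition on $\mathcal G$ within $\Omega$. The coordinates of $w$ are independent, centred, bounded by $\po$ and of variance $\|b\|^2$. Consider the convex function
\[
f(w):=\log\int e^{w\cdot\xi}\,\nu(d\xi).
\]
Hoeffding's lemma gives $\EE_0e^{w\cdot v}\leq\exp(|v|^2\po)$ for each $v$. By Jensen's inequality, $\EE_0e^{2f}$ and $\EE_0e^{-4f}$ are then at most $\exp(\po)$. Further,
\[
|\nabla f(w)|^2=e^{-2f(w)}\iint(\xi\cdot\xi')\,e^{w\cdot(\xi+\xi')}\,\nu(d\xi)\nu(d\xi').
\]
The pairs that are not bad contribute at most $7\delta$. For each bad pair, the Cauchy--Schwarz inequality bounds the mean of $|\xi\cdot\xi'|\,e^{-2f(w)}e^{w\cdot(\xi+\xi')}$ by $\exp(\po)$. The contribution of the bad pairs thus has negligible mean, and $|\nabla f(w)|^2\leq8\delta$ w.o.p.

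Let $\tilde f$ be the supremum of the tangent planes of $f$ at the points where $|\nabla f|^2\leq8\delta$. It is convex, $\sqrt{8\delta}$-Lipschitz and equal to $f$ at those points. By \citet{talagrand}, a convex $1$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by more than $x$ with probability at most $4e^{-x^2/16}$. After rescaling, we obtain a $\mathcal G$-measurable number $f_0$ with $|f(w)-f_0|\leq\delta^{1/4}$ w.o.p.

\emph{The value of $f_0$.} The complementary event contributes a negligible amount to $\EE_0e^f$, because $\EE_0e^{2f}\leq\exp(\po)$. Since $\EE_0e^f\geq1$, it follows that $f_0\approx\log\EE_0e^f$. A Taylor expansion in each coordinate gives
\begin{equation}\label{eq:taylor}
\log\EE_0e^{w\cdot\xi}=\tfrac12\|b\|^2|\xi|^2+O\big(\po|\xi|_\infty|\xi|^2\big).
\end{equation}
Thus $f(w)\approx\frac12(d-q)\|b\|^2$ w.o.p. By Hoeffding's inequality, also $t|w|^2/k\approx d\|b\|^2$ w.o.p. So the part $L_H$ of (\ref{eq:L}) that comes from $r\in H$ satisfies
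\[
\log L_H=\log\mu(H)+w\cdot u_0+f(w)-\frac{t|w|^2}{2k}\approx h^U\cdot b-\tfrac q2\|b\|^2 .
\]

\emph{The remainder.} We now drop the conditioning. By (\ref{eq:lr}),
\[
\EE_0\big[(L(b)-L_H)1_\Omega\big]=\PP_b(\Omega,\ r\notin H),
\]
which is negligible by transfer. Hence $L(b)-L_H\leq\exp(-p^{c})$ w.o.p. With the same $c$, we have $L_H\geq\exp(-p^{c/2})$ w.o.p., because $w\cdot u_0$ is conditionally sub-Gaussian with parameter $\po$. This proves the claim for a fixed $b$.

On $\Omega$, both sides of the claim are $p^5$-Lipschitz in $b$. A union bound over a $p^{-6}$-net, which has $\exp(\po)$ points, completes the proof.
\end{proof}

The passage from a few blocks to all of them rests on the classical inclusion-exclusion argument for Poisson limits.

\begin{lemma}\label{lem:bonf}
Let $E_1,\dots,E_m$ be events and $x_1,\dots,x_m\in[0,1]$. Let $\ell\geq\frac12\log^2p$ be an integer and $1/p\leq\delta\leq1$. Suppose that for every $T$ with $\#T\leq\ell$, the probability of $\bigcap_{i\in T}E_i$ is within a factor $1\pm\delta$ of $\prod_{i\in T}x_i$. Then the probability that no $E_i$ occurs is within $4\sqrt\delta$ of $\prod_i(1-x_i)$.
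\end{lemma}

\begin{proof}
Let $\lambda:=\sum_ix_i$ and $\Lambda:=\frac12\log(1/\delta)$. Suppose first that $\lambda\leq\Lambda+1$. The two inclusion-exclusion series, cut after order $\ell-1$, differ by at most $\delta e^\lambda\leq e\sqrt\delta$. By the Bonferroni inequalities, each truncation error is at most $2\lambda^\ell/\ell!\leq p^{-2}$. The total error is at most $3\sqrt\delta$.

Otherwise, choose a subfamily whose $x_i$ sum to a number in $[\Lambda,\Lambda+1]$. The first case, applied to this subfamily, shows that both quantities lie in $[0,e^{-\Lambda}+3\sqrt\delta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are $\exp(\po)$ sets $U$. By transfer, the conclusion of Lemma~\ref{lem:cavity} holds for all of them w.o.p.\ under $\PP$. The posterior of $\beta_U$ is the prior reweighted by $L$. So for (a) it suffices to show that this conclusion implies
\begin{equation}\label{eq:field}
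h^U\approx h_U .
\end{equation}

Let $\phi(b):=\log L(b)-h^U\cdot b+\frac q2\|b\|^2$, so that $|\phi|\leq\delta=p^{-c}$ on $[-2D,2D]^U$. By (\ref{eq:L}), the Hessian of $\phi$ is bounded below by $-tX_U^\top X_U/k$, and hence by $-\po I$. Moving one coordinate of $b$ by $\pm\sqrt\delta$ shows that $|\nabla\phi|\leq\sqrt\delta\,\po$ on $[-D,D]^U$. On the other hand, differentiation gives
\[
\nabla\log L(b)=\frac t{\sqrt k}\,X_U^\top\,\EE\big[y-S\mid X,y,\beta_U=b\big],
\]
whose posterior average is $X_U^\top u$. Thus $X_U^\top u\approx h^U-q(\Sigma\hat\beta)_U$, which is (\ref{eq:field}).

For (b), apply Lemma~\ref{lem:bonf} with $E_J=\{\beta_J\notin R_J\}$ and $x_J=1-Q_J(R_J)$. By (a), its hypothesis holds under $\Pi$, and also under the product of the block marginals of $\Pi$.
\end{proof}

\section{Three approaches to smallest credible regions}\label{sec:approaches}

In this section we turn Theorem~\ref{thm:main} into guarantees for algorithms. Let $C=\bigcup_JC_J$, where $C_J\sub J$ is any measurable function of $\beta_J$. Define
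\[
F(A):=\Pi(C\sub A),\qquad G(A):=\prod_J\Pi(C_J\sub A).
\]

\begin{definition}
A set $A$ is \emph{$\delta$-optimal} if $F(A)\geq F(A')-\delta$ for every $A'$ with $\#A'\leq\#A$.
\end{definition}

Suppose we have a $\delta$-optimal set of every size. For each $\alpha\geq\delta$, the smallest $\alpha$ level credible region among them then has between $\size(\alpha)$ and $\size(\alpha-\delta)$ elements.

\subsection{Marginal inclusion probabilities}

\begin{corollary}\label{cor:marginal}
Under the assumptions of Theorem~\ref{thm:main}, w.o.p.\ every set that maximises $G$ among the sets of its size is $p^{-c}$-optimal. If all blocks have size one, this applies to the $\ell$ indices with the largest inclusion probabilities $\pi_j:=\Pi(j\in C)$, for every $\ell$.
\end{corollary}

\begin{proof}
The event $C\sub A$ is a product event, so $F(A)\approx G(A)$ for all $A$. For blocks of size one, $G(A)=\prod_{j\notin A}(1-\pi_j)$.
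\end{proof}

For larger blocks one finds the best subset of each size within each block, and then distributes the total size by dynamic programming. Given the block marginals, this takes polynomial time if the blocks have size $O(\log p)$.

Changepoints fit into this framework. Let $\Sigma=I$, let each $\beta_J$ be a step function drawn from a changepoint prior with bounded levels, and let $C_J$ be its set of jumps. For $q>0$, $Q_J$ is the usual change in mean posterior for the series $h_J/q$ with Gaussian noise of variance $1/q$. The dependence between changepoints stressed by \citet{shl} thus persists within each series. Mixing the series through $X$ adds no dependence that a simultaneous credible region could detect.

\subsection{The greedy heuristic}

Let $\hat F(A)$ be the fraction of $m$ independent posterior samples of $C$ that lie in $A$. The heuristic of \citet{shl} reads as follows.

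\begin{heuristic}
Start from $A=\{1,\dots,p\}$. Repeatedly delete an element $i\in A$ that maximises $\hat F(A\setminus\{i\})$, until $A$ is empty.
\end{heuristic}

\begin{theorem}\label{thm:greedy}
Under the assumptions of Theorem~\ref{thm:main}, let all blocks have size one and let $m\geq p^5$. Then w.o.p.\ every set visited by \greedy{} is $p^{-c}$-optimal.
\end{theorem}

\begin{proof}
Hoeffding's inequality and a union bound over the $2^p$ sets give $|\hat F-F|\leq p^{-2}$ w.o.p. By Theorem~\ref{thm:main}(a), Lemma~\ref{lem:bonf} also applies under $\Pi(\cdot\mid i\in C)$ to the events $\{j\in C\}$, $j\neq i$, whenever $\pi_i>0$. So there is $\delta=p^{-c}\geq1/p$ such that, for all $A$ and $i\in A$,
\[
|F(A)-G(A)|\leq\delta,\qquad \big|F(A)-F(A\setminus\{i\})-\pi_iG(A)\big|\leq\delta\pi_i .
\]
If \greedy{} deletes $i$ from $A$, then for every $j\in A$
\[
\pi_i(G(A)-\delta)\leq\pi_j(G(A)+\delta)+2p^{-2}.
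\]

Let $x_1\leq\dots\leq x_p$ be the ordered inclusion probabilities, and let $x_l'$ be the one deleted in step $l$. Before this step, $A$ contains some $j$ with $\pi_j\leq x_l$. As long as $G(A)\geq\sqrt\delta$, we obtain
\[
x_l'\leq(1+3\sqrt\delta)\,x_l+3p^{-3/2}.
\]
Consequently, for all $\ell$ up to and including the first step after which $G<\sqrt\delta$,
\begin{align*}
\prod_{l\leq\ell}(1-x_l)-\prod_{l\leq\ell}(1-x'_l)&=\sum_{l\leq\ell}(x_l'-x_l)\prod_{v<l}(1-x_v)\prod_{l<v\leq\ell}(1-x_v')\\
&\leq3\sqrt\delta\sum_{l\leq\ell}x_l\prod_{v<l}(1-x_v)+3p^{-1/2}\leq6\sqrt\delta .
\end{align*}
The first product is the maximum of $G$ over the sets of size at most $p-\ell$. In all later steps this maximum is below $7\sqrt\delta$. Every visited set is therefore $(7\sqrt\delta+2\delta)$-optimal.
\end{proof}

\subsection{Prediction algorithms}

Both approaches need access to the posterior. The next result shows that a sufficiently accurate predictor of $S$ is enough, provided that the covariates can be resampled. No sampler for $\beta$ is required.

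\begin{theorem}\label{thm:prediction}
Under the assumptions of Theorem~\ref{thm:main}, suppose that for some $c_0>0$ an estimator $\tilde S(X,y)$ satisfies
\[
\PP\big(|\tilde S-S|^2>M(t)+kp^{-c_0}\big)\leq\exp(-p^{c_0}).
\]
Let $X^{(J)}$ be $X$ with the columns in $J$ replaced by an independent copy, and put $\tilde u_J:=t\big(y-\tilde S(X^{(J)},y)\big)/\sqrt k$. Then w.o.p., for all $J$,
\[
X_J^\top\tilde u_J\approx h_J,\qquad|\tilde u_J|^2\approx q,
\]
where $c$ now also depends on $c_0$. Thus one call of $\tilde S$ per block determines all block marginals up to a factor $1\pm p^{-c}$.
\end{theorem}

\begin{proof}
Take $U=J$. Removing block $J$ changes $S$ by a vector of length at most $\po$. By the assumption and (\ref{eq:q}),
\[
\big|t(y-\tilde S(X,y))/\sqrt k-r\big|^2\leq d-q+p^{-c}
\]
w.o.p.\ under $\PP$. This then holds w.o.p.\ under some $\PP_b$, and by transfer under $\PP_0$. Under $\PP_0$ we may replace $X$ by $X^{(J)}$ without changing the law. So w.o.p.\ the bound $|\tilde u_J-r|^2\leq d-q+p^{-c}$ holds for all $r$ outside a set of negligible $\mu$-measure. On $\Omega$ all vectors involved then have polynomially bounded length, and integration gives
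\[
|\tilde u_J-u_0|^2+\int|r-u_0|^2\mu(dr)\leq d-q+p^{-c}.
\]
The integral is $\approx d-q$, whence $\tilde u_J\approx u_0$ and $|\tilde u_J|^2\approx q$. Both $\tilde u_J$ and $u_0$ are independent of $X_J$ under $\PP_0$. Hoeffding's inequality thus gives $X_J^\top\tilde u_J\approx h^J$ w.o.p. We conclude by (\ref{eq:field}) and transfer.
\end{proof}

\section{The Gaussian experiment in more detail}\label{sec:detail}

So far we have shown that the posterior treats $h$ like an observation from (\ref{eq:seq}). In this section we show that on any few blocks $h$ is also distributed like one, far into the tails. Afterwards we return to the excluded noise levels and determine the size of the regions.

\subsection{The distribution of the local observations}

Write $E^\delta$ for the closed $\delta$-neighbourhood of a set $E$, and let $\mmse(q):=\EE\|\beta-\EE[\beta\mid\zeta]\|^2$.

\begin{theorem}\label{thm:law}
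Under the assumptions of Theorem~\ref{thm:main}, the following hold with $\delta=p^{-c}$.
\begin{itemize}
\item[(a)] For every union $U$ of at most $D$ blocks, every $b\in[-D,D]^U$ and every Borel set $E\sub\RR^U$,
\[
\PP(h_U\in E\mid\beta_U=b)\leq(1+\delta)\,\PP(\zeta_U\in E^\delta\mid\beta_U=b)+e^{-1/\delta}.
\]
The same holds with $h$ and $\zeta$ exchanged.
\item[(b)] The number $q$ satisfies $q\big(\sigma^2+\mmse(q)/k\big)\approx n/k$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\tilde\PP_b$ be the law of the data whose density with respect to $\PP_0$ is $e^{w\cdot u_0}/\EE_0[e^{w\cdot u_0}\mid\mathcal G]$ on $\Omega$, and one elsewhere. As in (\ref{eq:taylor}), the logarithm of the denominator is $\approx\frac q2\|b\|^2$. By Lemma~\ref{lem:cavity}, this density and $L(b)$ agree up to a factor $1\pm p^{-c}$ w.o.p.\ under $\PP_0$. Both have second moment at most $\exp(\po)$, so the exceptional event is negligible under $\PP_b$ and $\tilde\PP_b$ too. In view of (\ref{eq:field}), it suffices to study $h^U$ under $\tilde\PP_b$.

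Given $\mathcal G$ within $\Omega$, the rows $X_{iU}$ are independent under $\tilde\PP_b$, and row $i$ is tilted by $\exp(u_{0,i}\,b\cdot x)$. Its mean is $u_{0,i}\Sigma_Ub+O(u_{0,i}^2\po)$ and its covariance is $\Sigma_U+O(|u_{0,i}|\po)$. Hence $h^U=\sum_iu_{0,i}X_{iU}$ has mean $\approx q\Sigma_Ub$ and covariance $\approx q\Sigma_U$. Its summands have length at most $k^{-0.4}\po$.

We use the following result of \citet{zaitsev}. Let $T$ be a sum of independent centred vectors in $\RR^\ell$ of length at most $\tau$, and let $T'$ be centred Gaussian with the same covariance. Then, with an absolute constant $K$,
\[
\PP(T\in E)\leq\PP(T'\in E^\delta)+K\ell^{5/2}\exp\big(-\delta/(K\ell^{5/2}\tau)\big),
\]
and the same holds with $T$ and $T'$ exchanged. In our case the last term is negligible. Finally, two Gaussian vectors in $\RR^U$ whose means and covariances are $\approx$ can be coupled so that they are $\approx$ w.o.p., by applying the two matrix square roots to one standard normal vector. This proves (a).

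(b) We have $\EE[y\cdot u]=\sqrt{t/k}\,\EE[y\cdot\varepsilon]=n/\sqrt k$ and $\EE[\sigma\varepsilon\cdot u]=\sigma^2\sqrt k\,q$. Therefore
\[
n-k\sigma^2q=\EE[\beta\cdot X^\top u]=\sum_J\EE\big[\beta_J\cdot(h_J-q\Sigma_J\hat\beta_J)\big].
\]
Let $m_J(h_J)$ be the mean of $Q_J$. The function $m_J$ is $\po$-Lipschitz, and $\hat\beta_J\approx m_J(h_J)$ w.o.p.\ given $\beta_J=b$, by Theorem~\ref{thm:main}(a) and transfer. By (a), the conditional laws of $h_J$ and $\zeta_J$ are at Prokhorov distance at most $2\delta$. Both vectors have length at most $\delta^{-1/4}$ w.o.p.\ and have polynomially bounded second moments. So, uniformly in $b$,
\[
\EE\big[h_J-q\Sigma_J\hat\beta_J\mid\beta_J=b\big]\approx q\Sigma_J\big(b-\EE[m_J(\zeta_J)\mid\beta_J=b]\big).
\]
Multiply by $b$, integrate and sum over $J$. The right-hand side gives $q\mmse(q)$. Only $b\neq0$ contributes to the error, which is thus at most $kp^{-c}$ by (A2).
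\end{proof}

Part (b) is the fixed point equation of \citet{gv}. It may have several solutions, and (\ref{eq:q}) specifies the relevant one.

\subsection{Regularity revisited}

The set excluded by Lemma~\ref{lem:regular} may move with $p$. In the classical proportional regime, almost every fixed noise level is eventually regular.

\begin{corollary}
Let all blocks have size one, $k=p$ and $n/p\to\rho\in(0,\infty)$. Let the $\beta_j$ have a fixed, bounded and nondegenerate law, and let the $X_{ij}$ have a fixed bounded law with mean zero and variance one. Then for almost every $\sigma>0$ there is $a>0$ such that $\sigma$ is $a$-regular for all large $p$.
\end{corollary}

\begin{proof}
In this setting $I(\beta;y\mid X)/p=\int_0^tM/(2p)$ converges for every $t$ \citep{bkmmz}. The limit is concave. The function $\varphi(x):=\rho/x-\mmse(x)/p$ does not depend on $p$ and is continuously differentiable on $(0,\infty)$. By concavity and Sard's theorem, for almost every $\sigma$ the limit is differentiable at $t$ and $\sigma^2$ is not a critical value of $\varphi$.

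By Lemma~\ref{lem:regular} there are $\frac1{10}$-regular values $t_-<t-\eta$ and $t_+>t+\eta$ within $3p^{-1/11}$ of $t$. Since $M$ is monotone, differentiability implies that $M(t_-)/p$ and $M(t_+)/p$ have the same limit. By (\ref{eq:q}), the corresponding $q_\pm$ have a common limit $q_0$. Theorem~\ref{thm:law}(b) shows that $q_0>0$ and
\[
\frac{n}{pq_\pm}-\frac{\mmse(q_\pm)}p\approx\sigma^2 .
\]
Thus $\varphi(q_0)=\sigma^2$, and so $\varphi'(q_0)\neq0$. The mean value theorem now gives $q_-\approx q_+$. By (\ref{eq:q}), $M(t_-)-M(t_+)\leq p^{1-c}$.
\end{proof}

\subsection{The size of smallest credible regions}

Let all blocks have size one and $C=\{j\mid\beta_j\neq0\}$. Let $\pi_j^*:=\PP(\beta_j\neq0\mid\zeta_j)$ be the inclusion probability in the Gaussian experiment, and put
\[
N(\lambda):=\sum_j\PP(\pi_j^*\geq\lambda),\qquad W(\lambda):=\sum_j\EE\big[\pi_j^*1\{\pi_j^*<\lambda\}\big].
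\]
These are the expected numbers of retained variables and of missed active variables at the threshold $\lambda$. They involve only the scalar experiments for the single coordinates.

\begin{theorem}\label{thm:size}
In this setting, and under the assumptions of Theorem~\ref{thm:main}, fix $\alpha,\gamma\in(0,1)$. Let $\lambda=\lambda_p\to0$ with $N(2\lambda)\to\infty$. With probability tending to one,
\begin{align*}
\size(\alpha)&\leq(1+\gamma)N\big((1-\gamma)\lambda\big)&&\text{if }\limsup W(\lambda)<-\log(1-\alpha),\\
\size(\alpha)&\geq(1-\gamma)N\big((1+\gamma)\lambda\big)&&\text{if }\liminf W(\lambda)>-\log(1-\alpha).
\end{align*}
\end{theorem}

\begin{proof}
With $\kappa:=\log^2p$ and $x\in[\lambda/2,2\lambda]$, define the soft thresholds
\[
\psi_x(\pi):=\min\{1,(\pi/x)^\kappa\},\qquad\chi_x(\pi):=\pi\min\{1,(x/\pi)^\kappa\}.
\]
Their logarithms are $\kappa$-Lipschitz in $\log\pi$. Discarding coordinates that vanish almost surely, $\log\pi_j^*$ is $2D$-Lipschitz in $\zeta_j$. Let $\phi$ be either function. Theorem~\ref{thm:main}(a), and Theorem~\ref{thm:law}(a) applied to level sets, show that $\EE\phi(\pi_j)$ and $\EE\phi(\pi_i)\phi(\pi_j)$ equal their starred counterparts up to a factor $1\pm p^{-c}$ and a negligible additive error. The $\pi_j^*$ are independent. With $\tau:=\sum_j\EE\phi(\pi_j^*)$ we get
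\[
\EE\Big(\sum_j\phi(\pi_j)-\tau\Big)^2\leq2\tau\sup\phi+o(\tau^2+1).
\]
For $\psi_x$ we have $\tau\to\infty$, and $\sup\chi_x\leq x\to0$. In both cases $\sum_j\phi(\pi_j)=\tau+o_P(\tau+1)$.

For the upper bound let $x:=(1-\gamma/2)\lambda$ and $A:=\{j\mid\pi_j\geq x\}$. Then
\[
\#A\leq\sum_j\psi_x(\pi_j)\leq(1+o_P(1))N\big((1-\gamma)\lambda\big),\qquad\sum_{j\notin A}\pi_j\leq\sum_j\chi_x(\pi_j)\leq W(\lambda)+o_P(1).
\]
As $\lambda\to0$, we have $G(A)\geq e^{-W(\lambda)}-o_P(1)$. So $A$ is an $\alpha$ level credible region with probability tending to one.

For the lower bound let $A:=\{j\mid\pi_j\geq(1+\gamma/2)\lambda\}$. Then
\[
\#A\geq\sum_j\psi_{(1+\gamma)\lambda}(\pi_j)-o(1),\qquad\sum_{j\notin A}\pi_j\geq\sum_j\chi_\lambda(\pi_j)-o(1).
\]
The corresponding values of $\tau$ are at least $N((1+\gamma)\lambda)$ and $W(\lambda)$. With probability tending to one, $G(A)$ thus stays below $1-\alpha$ by a fixed amount. By Corollary~\ref{cor:marginal}, no set with at most $\#A$ elements is then an $\alpha$ level credible region.
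\end{proof}

\section{An application to model selection}\label{sec:selection}

We stay with blocks of size one and $C=\{j\mid\beta_j\neq0\}$. A credible region bounds the true model from above. One may also bound it from below, or report a single model. Two common choices for the latter are the most probable model, which involves a search over $2^p$ candidates, and the median probability model $\{j\mid\pi_j\geq1/2\}$ of \citet{bb}.

\begin{corollary}
In this setting, and under the assumptions of Theorem~\ref{thm:main}, w.o.p.
\[
\Pi(A'\sub C\sub A)\approx\prod_{j\in A'}\pi_j\prod_{j\notin A}(1-\pi_j)\qquad\text{for all }A'\sub A.
\]
In particular, the posterior probability of the median probability model is within $p^{-c}$ of that of the most probable model.
\end{corollary}

\begin{proof}
This is Theorem~\ref{thm:main}(b) for a particular product set. For $A'=A$, the median probability model maximises each factor.
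\end{proof}

Taking $A=\{1,\dots,p\}$ gives the posterior probability that a list $A'$ of discoveries contains no error. Among all lists of a given length, the one with the largest inclusion probabilities therefore minimises the posterior familywise error rate up to $p^{-c}$.

\section{Discussion}\label{sec:discussion}

For the regressions considered here, simultaneous credible statements are determined by the block marginals, and these are posteriors of small Gaussian experiments. For blocks of size one, the NP-hard search for a smallest region reduces to sorting, up to a polynomially small change of the level. The remaining computational difficulty lies in the marginals. Theorem~\ref{thm:prediction} reduces it to prediction, but we do not claim that a fast predictor of the required accuracy always exists.

Boundedness is a mild restriction because $D$ may grow. Consider Gaussian covariates with bounded variances and priors with uniformly exponential tails. Conditioning on $|X_{ij}|,|\beta_j|\leq D$ preserves (A1) and (A2), and removes an event whose probability is smaller than every power of $1/p$. Hence (\ref{eq:intro}) holds for such models with probability tending to one, at the noise levels that are regular for the conditioned model.

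The restriction to product sets cannot be dropped. For a standard Gaussian prior and design with $n=k=p$ and fixed $\sigma$, the posterior is Gaussian with precision matrix $I+tX^\top X/p$. This matrix has bounded spectrum, and the squares of its off-diagonal entries sum to order $p$. So the total variation distance between the posterior and the product of its marginals tends to one.

The other restrictions are those of our proof. We use that the data follow the prior, that the noise is Gaussian with known variance, and that the noise level is regular. We have not treated covariates that are dependent along one long time series. Nor does Theorem~\ref{thm:greedy} settle the conjecture of \citet{shl} on \greedy{} for directly observed changepoint data. It proves the corresponding statement for the regression problem that they proposed, with independent covariates and coefficients.

\begin{thebibliography}{99}

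\bibitem[Ahn et al.(2022)]{alm}
Ahn, T., L. Lin and S. Mei (2022). Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control. arXiv:2211.02778.

\bibitem[Barbier et al.(2019)]{bkmmz}
Barbier, J., F. Krzakala, N. Macris, L. Miolane and L. Zdeborov\'a (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{Proc. Natl. Acad. Sci. USA} 116, 5451--5460.

\bibitem[Barbier and Macris(2019)]{bm}
Barbier, J. and N. Macris (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174, 1133--1185.

\bibitem[Barbieri and Berger(2004)]{bb}
Barbieri, M. M. and J. O. Berger (2004). Optimal predictive model selection. \emph{Ann. Statist.} 32, 870--897.

\bibitem[Celentano et al.(2023)]{cflm}
Celentano, M., Z. Fan, L. Lin and S. Mei (2023). Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.

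\bibitem[Diaconis and Freedman(1984)]{df}
Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.

\bibitem[Duncan(1970)]{duncan}
Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19, 215--220.

\bibitem[Guo and Verd\'u(2005)]{gv}
Guo, D. and S. Verd\'u (2005). Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inform. Theory} 51, 1983--2010.

\bibitem[Luneau et al.(2020)]{lbm}
Luneau, C., J. Barbier and N. Macris (2020). Information theoretic limits of learning a sparse rule. arXiv:2006.11313.

\bibitem[M\'ezard et al.(1987)]{mpv}
M\'ezard, M., G. Parisi and M. A. Virasoro (1987). \emph{Spin Glass Theory and Beyond}. World Scientific.

\bibitem[Mitchell and Beauchamp(1988)]{mb}
Mitchell, T. J. and J. J. Beauchamp (1988). Bayesian variable selection in linear regression. \emph{J. Amer. Statist. Assoc.} 83, 1023--1032.

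\bibitem[Reeves and Pfister(2019)]{rp}
Reeves, G. and H. D. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inform. Theory} 65, 2252--2283.

\bibitem[Reeves et al.(2019)]{rxz}
Reeves, G., J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

\bibitem[S\'aenz and Sur(2026)]{ss}
S\'aenz, M. and P. Sur (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. Preprint.

\bibitem[Siems et al.(2016)]{shl}
Siems, T., M. Hellmuth and V. Liebscher (2016). Simultaneous credible regions for multiple changepoint locations. arXiv:1610.04199.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand, M. (1996). A new look at independence. \emph{Ann. Probab.} 24, 1--34.

\bibitem[Venkat and Weissman(2012)]{vw}
Venkat, K. and T. Weissman (2012). Pointwise relations between information and estimation in Gaussian noise. \emph{IEEE Trans. Inform. Theory} 58, 6264--6281.

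\bibitem[Zaitsev(1987)]{zaitsev}
Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. \emph{Probab. Theory Related Fields} 74, 535--566.

\end{thebibliography}

\end{document}
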